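# Poincaré and log-Sobolev inequalities for random Gaussian mixtures: a phase transition at the Shannon capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A criterion is proved for the Poincaré and log-Sobolev inequalities of mixtures whose components overlap collectively, although any two of them may be almost singular. It is applied to the equally weighted mixture of $N=e^{nR+o(n)}$ standard Gaussians on $\mathbb R^n$, with centres independent and uniform on the sphere of radius $\sqrt{sn}$. For $R$ below the Shannon capacity $\frac12\log(1+s)$, both constants grow exponentially, at the rate of Shannon's lower bound on the reliability function. In the critical window the Poincaré constant is bounded, while the log-Sobolev constant grows like a multiple of $\log N$, which is identified. Above capacity both constants converge to explicit finite limits, and the log-Sobolev limit has a second transition. For centres uniform on any orbit of radius $O(\sqrt n)$ whose Gaussian convolution has a bounded log-Sobolev constant, the threshold between exponential and bounded constants is the mutual information.

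**Keywords:** Poincaré inequality; log-Sobolev inequality; Gaussian mixtures; kernel density estimator; channel capacity; error exponent.

## 1. Introduction

Probability measures $\mu_1,\dots,\mu_N$ on $\mathbb R^n$ and positive weights $p_i$ with sum one define the mixture
$$m=\sum_{i=1}^N p_i\,\mu_i .$$
The components are taken to be absolutely continuous. Test functions are bounded and Lipschitz, and $\mathcal E_\nu(f)=\int|\nabla f|^2\,d\nu$.

**Definition 1.** The Poincaré constant $C_P(\nu)$ and the log-Sobolev constant $C_{LS}(\nu)$ of a probability measure $\nu$ are the smallest numbers such that, for all test functions $f$,
$$\operatorname{Var}_\nu[f]\le C_P(\nu)\,\mathcal E_\nu(f),\qquad \operatorname{Ent}_\nu[f^2]:=\int f^2\log\frac{f^2}{\int f^2d\nu}\,d\nu\le 2C_{LS}(\nu)\,\mathcal E_\nu(f).$$

Chafaï and Malrieu [6] found that $C_P(m)$ can stay bounded while $C_{LS}(m)$ diverges logarithmically in a small weight. Schlichting [12] obtained bounds of this form in every dimension, for two components at finite $\chi^2$-distance. Chen, Chewi and Niles-Weed [7] treated arbitrarily many components under a moment condition on the pairwise $\chi^2$-distances. For standard Gaussians centred in a ball of radius $r$ they proved $C_{LS}(m)\le 6(4r^2+1)e^{4r^2}$, settling a conjecture from [2]. The two-scale criteria of [15] assume instead a functional inequality for the mixing law.

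These results say little about a basic high-dimensional mixture, the Gaussian kernel density estimator
$$m=\frac1N\sum_{i=1}^N\gamma_{X_i},\qquad \gamma_x=\mathcal N(x,\mathrm{Id}),\qquad X_1,\dots,X_N\ \text{independent with law }\pi. \tag{1}$$
Let $\pi$ be uniform on the sphere of radius $\sqrt{sn}$, and let $\frac1n\log N\to R\in(0,\infty)$. With high probability all centres are then at mutual distance of order $\sqrt n$. Every pairwise overlap is exponentially small, and bounds based on pairwise $\chi^2$-distances are exponentially large.

The true behaviour, in probability as $n\to\infty$, is governed by the capacity $\mathsf C=\frac12\log(1+s)$ of the Gaussian channel.

| Regime | $C_P(m)$ | $C_{LS}(m)$ | Result |
|---|---|---|---|
| $R>\mathsf C$ | $\to 1+s$ | $\to\max\{1+s,\Lambda(R)\}$ | Theorem 14 |
| $\log N=n\mathsf C+z\sqrt n+o(\sqrt n)$ | $O(1)$ | $\sim \log N/(2\lambda_*(z))$ | Theorem 16 |
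| $0<R<\mathsf C$ | $e^{nE(R)+o(n)}$ | $e^{nE(R)+o(n)}$ | Theorem 17 |

Here $\Lambda$ is given by a maximization in two variables and decreases from $\infty$ to $1$. The number $\lambda_*(z)$ is a Dirichlet eigenvalue of a Gaussian half-plane, and $E$ is Shannon's exponent [13]. Thus the separation of the two constants observed in [6,12] appears at capacity without any tuning of the weights. Corollary 12 locates the threshold for other homogeneous laws, including the uniform law on the vertices of a cube.

It is known that $m$ approaches $\pi*\gamma_0$ in total variation above capacity [8], and Biroli and Mézard [4] analysed the density of such estimators at a typical point. Such statements do not control functional inequalities, which a single component of mass $1/N$ can destroy. The closest spectral result is the expansion of random geometric graphs [10], which is used here at low rates.

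Sections 2 and 3 give the criterion for the Poincaré and the log-Sobolev inequality. Section 4 applies it to (1). The known results that are used are stated in Appendix A.

## 2. Poincaré inequality

The idea is to remove from each component a private region, in which it may dominate all the others. The remaining parts are added up and compared with a reference measure. This combines the IMS localization of spectral theory [14], carried out separately for each component, with the perturbation principle of Holley and Stroock [9].

**Definition 2.** Let $\mu$ be an absolutely continuous probability measure. An *$\varepsilon$-splitting of $m$ over $\mu$* consists of $\varepsilon$-Lipschitz functions $\theta,\theta_1,\dots,\theta_N:\mathbb R^n\to[0,\frac\pi2]$ such that the *background* $\bar m=\sum_i p_i\cos^2\theta_i\;\mu_i$ satisfies
$$e^{-\varepsilon}\mu\le\bar m\le e^{\varepsilon}\mu\qquad\text{on } G=\{\theta<\tfrac\pi2\}. \tag{2}$$
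The sets $D_i=\{\theta_i>0\}$ are the *private regions*, and $B=\{\theta>0\}$ is the *exceptional set*.

**Lemma 3 (Localization).** Put $g=f\cos\theta$, $g_i=f\cos\theta\sin\theta_i$ and $h=f\sin\theta$. Then
$$f^2\,m=g^2\,\bar m+\sum_ip_i\,(g_i^2+h^2)\,\mu_i, \tag{3}$$
$$\mathcal E_{\bar m}(g)+\sum_ip_i\big(\mathcal E_{\mu_i}(g_i)+\mathcal E_{\mu_i}(h)\big)\le e^{2\varepsilon}\Big(\mathcal E_m(f)+2\varepsilon\int f^2dm\Big). \tag{4}$$

*Proof.* The vector $v=(\cos\theta\cos\theta_i,\ \cos\theta\sin\theta_i,\ \sin\theta)$ has length one, which gives (3). Its derivative $\partial_\theta v$ also has length one, and
$$(\cos\theta_i\nabla g,\nabla g_i,\nabla h)=v\otimes\nabla f+f\,\partial_\theta v\otimes\nabla\theta+f\,(0,\cos\theta\cos\theta_i,0)\otimes\nabla\theta_i .$$
The squared norm is therefore at most $(|\nabla f|+2\varepsilon|f|)^2\le(1+2\varepsilon)(|\nabla f|^2+2\varepsilon f^2)$. Integration against $p_i\mu_i$ and summation give (4). ∎

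For a set $D$, let $\lambda_i(D)$ be the infimum of $\mathcal E_{\mu_i}(u)/\int u^2d\mu_i$ over test functions $u$ vanishing outside $D$.

**Theorem 4 (Poincaré inequality from a splitting).** Suppose $m$ has an $\varepsilon$-splitting over $\mu$, and let $\lambda=\min_i\min\{\lambda_i(D_i),\lambda_i(B)\}$. Then
$$\frac1{C_P(m)}\ge e^{-4\varepsilon}\min\Big\{\frac1{C_P(\mu)},\ \lambda\Big\}-2\varepsilon .$$

*Proof.* Add a constant to $f$ so that $\int g\,d\mu=0$. Both $g$ and $\nabla g$ vanish almost everywhere outside $G$, so (2) gives $\int g^2d\bar m\le e^{2\varepsilon}C_P(\mu)\,\mathcal E_{\bar m}(g)$. The functions $g_i$ and $h$ vanish outside $D_i$ and $B$, respectively. Hence (3) and (4) yield
$$e^{-2\varepsilon}\min\{1/C_P(\mu),\lambda\}\int f^2dm\le e^{2\varepsilon}\Big(\mathcal E_m(f)+2\varepsilon\int f^2dm\Big).$$
The claim follows from $\operatorname{Var}_m[f]\le\int f^2dm$. ∎

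## 3. Log-Sobolev inequality

Write $\Psi_c(t)=t\log(t/c)-t+c\ge0$. Then $\operatorname{Ent}_\nu[f^2]=\inf_{c>0}\int\Psi_c(f^2)\,d\nu$, and the optimal $c$ is $\int f^2d\nu$. To prove an entropy bound it suffices to consider $f$ bounded below by a positive constant.

Localization produces an inequality with a small defect. Rothaus' lemma would remove the defect at the price of adding the Poincaré constant. Exact limits require a maximum in place of this sum. The next lemma achieves this by truncation, a familiar device for tightening (see [3]).

**Lemma 5 (Tightening with small loss).** For every $\kappa>0$ there is $d>0$, depending only on $\kappa$, with the following property. If an absolutely continuous probability measure $\nu$ satisfies $C_P(\nu)\le K$ and
$$\operatorname{Ent}_\nu[f^2]\le 2K\mathcal E_\nu(f)+d\int f^2d\nu\qquad\text{for all }f, \tag{5}$$
then $C_{LS}(\nu)\le(1+2\kappa)K$.

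*Proof.* Assume $\kappa\le1$ and $d\le1$, and write $\mathcal D=K\mathcal E_\nu$. Choose $\delta\in(0,\frac12)$ such that $\Psi_1((1+u)^2)\le(2+\kappa)u^2$ for $|u|\le2\delta$. Let $u_1$ be the truncation of $u$ to $[-\delta,\delta]$, and let $u_2=u-u_1$. There is $A=A(\kappa)\ge 0$ such that, for all $u\ge-1$,
$$\Psi_1((1+u)^2)\le(1+\kappa)\big(2u_1^2+u_2^2\log(1+u_2^2)\big)+Au_2^2. \tag{6}$$
For $|u|\le2\delta$ this is Young's inequality. For large $u$ it follows from $\Psi_1((1+u)^2)\sim u^2\log u^2$. On the remaining bounded range $|u_2|\ge\delta$, so a large $A$ suffices.

Given a positive $f$, rescale it so that $u=f-1$ satisfies $\int u_1d\nu=0$. This is possible by continuity. Then $\int u_1^2d\nu\le\mathcal D(u_1)$ and $\mathcal D(f)=\mathcal D(u_1)+\mathcal D(u_2)$. Put $M=(A+4)/\kappa$ and $t_0=\delta^2e^{-M-1}$.

Suppose first that $\mathcal D(f)\le t_0$. Then $\nu(u_2\ne0)\le e^{-M-1}$, so (A.2) and (5) give $\int u_2^2d\nu\le2\mathcal D(u_2)/M\le1$. By (A.1) and (5),
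$$\int u_2^2\log(1+u_2^2)\,d\nu\le 2\mathcal D(u_2)+2\int u_2^2d\nu .$$
Integrating (6) now gives
$$\operatorname{Ent}_\nu[f^2]\le2(1+\kappa)\mathcal D(f)+(A+4)\int u_2^2d\nu\le2(1+2\kappa)\mathcal D(f).$$

Suppose next that $\mathcal D(f)>t_0$. Since $\int u_1d\nu=0$, a median of $f$ is at most $2$. Therefore $\int f^2d\nu\le8+3\operatorname{Var}_\nu[f]\le(8/t_0+3)\mathcal D(f)$. With $d=\kappa/(8/t_0+3)$, the claim follows from (5). ∎

Let $\ell_i(D)$ be the smallest constant such that all test functions $u$ vanishing outside $D$ satisfy
$$\operatorname{Ent}_{\mu_i}[u^2]+\log\frac1{p_i}\int u^2d\mu_i\le2\ell_i(D)\,\mathcal E_{\mu_i}(u).$$

**Theorem 6 (Log-Sobolev inequality from a splitting).** For all $\kappa,K_0>0$ there is $\varepsilon>0$, independent of $n$ and $N$, with the following property. Suppose $m$ has an $\varepsilon$-splitting over $\mu$ with $\mu_i(D_i\cup B)\le\varepsilon$ for all $i$, and
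$$K:=\max\big\{C_{LS}(\mu),\ \max_i\ell_i(D_i),\ \max_i\ell_i(B)\big\}\le K_0 .$$
Then $C_{LS}(m)\le(1+\kappa)K$.

*Proof.* Let $f$ be positive with $\int f^2dm=1$, and integrate $U=\log f^2$ against (3). Since $\int e^Ud\mu_i\le1/p_i$, inequality (A.1) gives
$$\int(g_i^2+h^2)\,U\,d\mu_i\le2K\big(\mathcal E_{\mu_i}(g_i)+\mathcal E_{\mu_i}(h)\big).$$
For the background term put $c=\int g^2d\mu\le e^\varepsilon$. The term vanishes if $c=0$. Otherwise, integrate Young's inequality $g^2U\le\Psi_c(g^2)+c(e^U-1)$ over $G$ against $\bar m\le m$. Since $\bar m(G)\ge1-\varepsilon$,
$$\int g^2U\,d\bar m\le e^\varepsilon\operatorname{Ent}_\mu[g^2]+c\,(1-\bar m(G))\le2Ke^{2\varepsilon}\mathcal E_{\bar m}(g)+\varepsilon e^\varepsilon .$$
Together with (4), this shows
$$\operatorname{Ent}_m[f^2]\le2Ke^{4\varepsilon}\mathcal E_m(f)+4\varepsilon K_0e^{4\varepsilon}+\varepsilon e^\varepsilon .$$
If $\varepsilon\le e^{-2}$, then (A.2) implies $\lambda\ge1/K$. For small $\varepsilon$, Theorem 4 therefore gives $C_P(m)\le K/(e^{-4\varepsilon}-2\varepsilon K_0)$. Lemma 5 completes the proof. ∎

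**Remark 7.** If $C_{LS}(\mu_i)\le1$ and $\mu_i(D)\le e^{-L}$, then (A.2) gives
$$\lambda_i(D)\ge\frac L2,\qquad \ell_i(D)\le1+\frac{\log(1/p_i)}L. \tag{7}$$
The logarithm of the weight, familiar from [12], is thus harmless once these sets have $\mu_i$-measure at most a fixed power of $p_i$.

The same functionals give lower bounds.

**Lemma 8.** If $u$ vanishes outside $D$ and $m(D)\le\frac12$, then for every $i$
$$\operatorname{Var}_m[u]\ge(1-m(D))\,p_i\int u^2d\mu_i,\qquad \operatorname{Ent}_m[u^2]\ge p_i\Big(\operatorname{Ent}_{\mu_i}[u^2]+\log\frac1{2p_i}\int u^2d\mu_i\Big).$$

*Proof.* The first bound follows from $(\int u\,dm)^2\le m(D)\int u^2dm$. For the second, splitting the integral over $D$ and its complement gives
$$\int\Psi_c(u^2)\,dm\ge p_i\int\big(u^2\log(u^2/c)-u^2\big)\,d\mu_i+\frac c2 .$$
The right-hand side is minimal at $c=2p_i\int u^2d\mu_i$. ∎

## 4. Random Gaussian mixtures

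From now on $m$ is the mixture (1). The law $\pi$ depends on $n$ and is supported in the centred ball of radius $r=\sqrt{sn}$, with $s>0$ fixed. Limits are taken as $n\to\infty$, with $N\to\infty$ and $\log N=O(n)$. The abbreviation *whp* means with probability tending to one. The letter $c$ denotes positive constants independent of $n$.

Put $\mu=\pi*\gamma_0$ and $k_x=d\gamma_x/d\mu$. Then $k_x(y)\,\pi(dx)$ is a probability measure, the posterior law of the centre given $y$. The gradient of $\log k_x$ is $x$ minus the posterior mean, so $\log k_x$ is $2r$-Lipschitz.

The private regions are cut out where $k_{X_i}$ approaches $N$. With $\psi(t)=\frac\pi2\min\{1,t_+\}$ and a fixed $\tau>0$, set
$$\theta_i=\psi\Big(2+\frac{\log k_{X_i}-\log N}{\tau n}\Big),\qquad\text{so that}\qquad D_i=\{k_{X_i}>Ne^{-2\tau n}\}. \tag{8}$$
These functions are $O(n^{-1/2})$-Lipschitz.

**Lemma 9 (The background).** Let $G\subset\mathbb R^n$ be deterministic sets with
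$$\sup_{y\in G}\int k_x(y)\,\mathbf 1\{k_x(y)>Ne^{-2\tau n}\}\,\pi(dx)\to0 .$$
Then whp $d\bar m/d\mu=1+o(1)$ uniformly on $G$.

*Proof.* Let $\omega_M(x)=k_x(y)\mathbf 1\{k_x(y)\le M\}$. The density at $y$ lies between the values of $\frac1N\sum_i\omega_M(X_i)$ for $M=Ne^{-2\tau n}$ and $M=Ne^{-\tau n}$. The superlevel sets of $\omega_M$ are annuli centred at $y$. By (A.4), both values are $1+o(1)$, uniformly in $y\in G$. ∎

**Lemma 10 (Testing a private region).** Let a nonzero test function $u$ and a set $D$ depend only on $X_1$. Suppose $u$ vanishes outside $D$, and $k_{X_1}\ge N/\eta_n$ on $D$, where $\eta_n\to0$. Then whp, with $\gamma=\gamma_{X_1}$,
$$C_P(m)\ge(1-o(1))\frac{\int u^2d\gamma}{\mathcal E_\gamma(u)},\qquad C_{LS}(m)\ge(1-o(1))\frac{\operatorname{Ent}_\gamma[u^2]+\log N\int u^2d\gamma}{2\,\mathcal E_\gamma(u)}.$$

*Proof.* Given $X_1$, the expectation of $\sum_{j\ne1}\gamma_{X_j}$ is $(N-1)\mu$, which is at most $\eta_n\gamma$ on $D$. By Markov's inequality, whp $N\mathcal E_m(u)\le(1+\sqrt{\eta_n})\mathcal E_\gamma(u)$ and $m(D)\le2/N$. Now apply Lemma 8. ∎

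### 4.1. Mixture with centres from a general law

For $\delta>0$ define
$$H(x)=\int\log k_x\,d\gamma_x,\qquad v_\delta(y)=\frac1\delta\log\int k_x(y)^{1+\delta}\pi(dx),\qquad H_\delta(x)=\int v_\delta\,d\gamma_x .$$
Thus $H(x)$ is the relative entropy of $\gamma_x$ with respect to $\mu$, and $v_\delta$ is a Rényi divergence of the posterior from $\pi$. The mean $I=\int H\,d\pi$ is the mutual information between a centre and its noisy observation.

**Theorem 11.** Fix $\delta>0$.

(i) Suppose $\sup_nC_{LS}(\mu)<\infty$, and whp $\max\{H(X_i),H_\delta(X_i)\}\le\log N-\delta n$ for all $i$. Then whp $C_P(m)\le C_P(\mu)+o(1)$ and $C_{LS}(m)=O(1)$.

(ii) Suppose that whp $H(X_i)\ge\log N+\delta n$ for some $i$. Then whp $C_{LS}(m)\ge C_P(m)\ge e^{cn}$.

*Proof.* (i) Use (8) with $\tau=\delta/5$, and let $\theta=\psi\big(4+(v_\delta-\log N)/(\tau n)\big)$. The function $v_\delta$ is $2r(1+\delta)/\delta$-Lipschitz, so $\theta$ is $O(n^{-1/2})$-Lipschitz. On $G=\{v_\delta<\log N-3\tau n\}$, Markov's inequality bounds the integral in Lemma 9 by $e^{-\delta\tau n}$. Hence these functions whp form an $o(1)$-splitting over $\mu$.

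By the hypothesis and Gaussian concentration, whp $\gamma_{X_i}(D_i\cup B)\le e^{-cn}$ for all $i$. The claims follow from (7) and Theorems 4 and 6.

(ii) Let $i$ be the first index with $H(X_i)\ge\log N+\delta n$, and put
$$u=\min\{1,(\log k_{X_i}-\log N-\delta n/2)_+\},\qquad D=\{u>0\}.$$
Then $\mu(D)\le e^{-\delta n/2}/N$. For $j\ne i$, the index $i$ is also the first such index in the sample with $X_j$ deleted, and that sample is independent of $X_j$. Therefore $\mathbb E\sum_{j\ne i}\gamma_{X_j}(D)\le e^{-\delta n/2}$, and whp the sum is at most $e^{-\delta n/4}$.

Gaussian concentration gives $\gamma_{X_i}(u<1)\le e^{-cn}$. Hence $N\mathcal E_m(u)\le4r^2(e^{-cn}+e^{-\delta n/4})$, whereas $N\operatorname{Var}_m[u]\ge1-o(1)$ by Lemma 8. ∎

The two conditions match when all centres are equivalent under symmetries.

**Corollary 12 (Threshold at the mutual information).** Let $\pi$ be the invariant probability measure on an orbit of a closed subgroup of $O(n)$, of radius at most $\sqrt{sn}$. Assume $\sup_nC_{LS}(\mu)<\infty$, and fix $\eta>0$.

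- If $\log N\ge I+\eta n$, then whp $C_P(m)\le C_P(\mu)+o(1)$ and $C_{LS}(m)=O(1)$.
- If $\log N\le I-\eta n$, then whp $C_P(m)\ge e^{cn}$.

*Proof.* Both $H$ and $H_\delta$ are constant on the orbit. So $H=I$ there, and Jensen's inequality and Gaussian concentration give
$$H_\delta=\int v_\delta\,d\mu\le\frac1\delta\log\iint k_x^\delta\,d\gamma_x\,\pi(dx)\le I+2\delta sn .$$
Apply Theorem 11 with $\delta=\eta/(1+2s)$. ∎

An example is the uniform law on $\{\pm\sqrt s\}^n$. In this case $\mu$ is a product of identical two-component Gaussian mixtures, so $C_{LS}(\mu)$ is bounded by [12, Section 4.1] and tensorization.

### 4.2. Mixture with centres on a sphere, above capacity

For the rest of Section 4, $\pi$ is uniform on the sphere of radius $r$, and $\frac1n\log N\to R\in(0,\infty)$. Then $C_{LS}(\mu)\le1+sn/(n-1)$.

Write $\cos(x,y)=x\cdot y/(|x||y|)$ and $\phi(q)=-\frac12\log(1-q^2)$. Under $\pi$, the variable $\cos(\cdot,y)$ has density $c_ne^{-(n-3)\phi(q)}$ with $c_n\asymp\sqrt n$. For large $n$, the cap measure $\sigma(q)=\pi(\cos(\cdot,y)\ge q)$ therefore satisfies
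$$n^{-1}e^{-n\phi(q)}\le\sigma(q)\le n\,e^{-(n-3)\phi(q)},\qquad 0\le q<1. \tag{9}$$

Given a centre $x$, let $y_\perp$ be the projection of $y$ onto $x^\perp$. Use the coordinates $a=x\cdot y/(r\sqrt n)$ and $b=|y_\perp|/\sqrt n$, and define
$$F(\rho)=\max_{0\le q<1}\{\sqrt s\,\rho q-\phi(q)\},\qquad j(a,b)=\sqrt s\,a-F\big(\sqrt{a^2+b^2}\big).$$
The maximizer $q(\rho)$ solves $q/(1-q^2)=\sqrt s\,\rho$. Since $F$ is convex and strictly increasing, $j$ is concave and strictly decreasing in $b\ge0$. Direct computation gives
$$j(\sqrt s,1)=\mathsf C,\qquad\nabla j(\sqrt s,1)=\frac{(\sqrt s,-s)}{1+s}. \tag{10}$$

On the sphere, $k_x(y)=e^{x\cdot y}/\int e^{x'\cdot y}\pi(dx')$. Bound the denominator from below by (9), and from above by the maximum of its integrand in the variable $q$. This gives
$$\log k_x\le nj(a,b)+\log n\ \text{ everywhere},\qquad\log k_x=nj(a,b)+O(\log n)\ \text{ for bounded }(a,b). \tag{11}$$

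For $b>0$ put
$$S(a,b)=(a-\sqrt s)^2+b^2-1-2\log b,\qquad Q(a,b)=(a-\sqrt s)^2+(b-1/b)^2,$$
so that $0\le S\le Q$. Under $\gamma_x$, the pair $(a,b)$ consists of a Gaussian and an independent rescaled chi variable. It satisfies a large deviation principle with speed $n$ and rate $S/2$. For $R>\mathsf C$ define
$$\Lambda(R)=\sup\Big\{\frac{2R+S(a,b)}{Q(a,b)}:\ j(a,b)\ge R\Big\}. \tag{12}$$

One admissible point will be needed. Let $t=e^{2R}-1>s$, $a_R=t/\sqrt s$ and $\rho_R=\sqrt{t(t+1)/s}$. Then $\phi(q(\rho_R))=R$ and $j(a_R,1)\ge j(a_R,\sqrt{t/s})=R$. Since $\sqrt{t(t+1)}-t$ increases with $t$, also $\rho_R-\sqrt{1+s}\ge a_R-\sqrt s>0$. Consequently
$$\Lambda(R)\ge1+\frac{2R}{(a_R-\sqrt s)^2}\ge1+\frac{2R}{(\rho_R-\sqrt{1+s})^2}. \tag{13}$$

**Lemma 13.** (i) The function $\Lambda$ is continuous and strictly decreasing on $(\mathsf C,\infty)$. It tends to $1$ at infinity, and
$$\Lambda(R)\sim\frac{s(s+4)\log(1+s)}{4(1+s)^2(R-\mathsf C)^2}\qquad\text{as }R\downarrow\mathsf C .$$

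(ii) Fix $R'>\mathsf C$. Uniformly over test functions $u$ vanishing outside $\{j(a,b)\ge R'\}$,
$$\operatorname{Ent}_{\gamma_x}[u^2]+nR'\int u^2d\gamma_x\le2\,(\Lambda(R')+o(1))\,\mathcal E_{\gamma_x}(u).$$

*Proof.* (i) For $L>1$ let $w_L(R)=\min\{LQ-S:\ j\ge R\}$. Then $\Lambda(R)-L$ has the sign of $2R-w_L(R)$. Replacing $b>1$ by $b=1$ preserves the constraint and lowers $LQ-S$, and on $\{b\le1\}$ this function is convex. Hence $w_L$ is convex, vanishes at $\mathsf C$, and is positive beyond $\mathsf C$. So $w_L(R)/R$ is continuous and strictly increasing, which proves continuity and monotonicity of $\Lambda$.

With $Q_R=\min\{Q:j\ge R\}$, one has $2R/Q_R\le\Lambda(R)\le1+2R/Q_R$. Expanding at $(\sqrt s,1)$ with (10) gives $Q_R\sim(1+s)^2(R-\mathsf C)^2/(s+s^2/4)$ as $R\downarrow\mathsf C$. On $\{j\ge R\}$, the choice $q=a/\sqrt{a^2+b^2}$ in $F$ shows $a^2/b^2\ge e^{2R}-1$. Thus $Q_R\ge ce^R$ for large $R$.

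(ii) Normalize $\nu=u^2\gamma_x$ to be a probability measure. Let $J=\int|\nabla\log\nu|^2d\nu$ and $M=\int|y-x|^2d\nu$. Integration by parts and Stam's inequality give
$$4\mathcal E_{\gamma_x}(u)=J+M-2n,\qquad2\operatorname{Ent}_{\gamma_x}[u^2]\le M-n+n\log(J/n).$$
Let $\bar a,\bar b$ be the $\nu$-means of $a,b$. The unit field $y_\perp/|y_\perp|$ has divergence $(n-2)/|y_\perp|$. Integration by parts and Jensen's inequality therefore give $\sqrt J\ge(n-2)/(\sqrt n\,\bar b)$. In other words, $b_0:=(n-2)/\sqrt{nJ}\le\bar b$.

Monotonicity and concavity of $j$ now give $j(\bar a,b_0)\ge j(\bar a,\bar b)\ge R'$. Moreover $M=n((\bar a-\sqrt s)^2+b_0^2+w)$ for some $w\ge0$. With $S$ and $Q$ evaluated at $(\bar a,b_0)$,
$$2\operatorname{Ent}_{\gamma_x}[u^2]+2nR'\le n(2R'+S+w)\le\Lambda(R')\,n(Q+w),$$
$$4\mathcal E_{\gamma_x}(u)\ge(1-2/n)^2\,n(Q+w)-8 .$$
Since $Q\ge Q_{R'}>0$, the claim follows. ∎

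**Theorem 14 (Above capacity).** If $R>\mathsf C$, then in probability
$$C_P(m)\to1+s,\qquad C_{LS}(m)\to\max\{1+s,\Lambda(R)\}.$$

*Proof.* *Upper bounds.* Fix $\sqrt{1+s}<\rho_1<\rho_2<\rho_R$, and let
$$\theta(y)=\psi\Big(\frac{|y|/\sqrt n-\rho_1}{\rho_2-\rho_1}\Big).$$
For $|y|=\rho\sqrt n$, the posterior density of the cosine is proportional to $e^{n\sqrt s\rho q-(n-3)\phi(q)}$. Since $\phi''\ge1$, it concentrates at $q(\rho)$, uniformly in $\rho\le\rho_2$. By (11), $\frac1n\log k_x(y)$ concentrates under the posterior at $\phi(q(\rho))\le\phi(q(\rho_2))<R$. For small $\tau$, Lemma 9 thus shows that $\theta$ and (8) whp form an $o(1)$-splitting over $\mu$.

Take $\tau$ also so small that $R-3\tau>\mathsf C$. By (11), $D_i\subset\{j\ge R-3\tau\}$ for large $n$. Hence $\gamma_{X_i}(D_i)\le e^{-cn}$, and Lemma 13(ii) gives
$$\ell_i(D_i)\le\frac R{R-3\tau}\Lambda(R-3\tau)+o(1).$$
Gaussian concentration of $|y|$ gives $\gamma_{X_i}(B)\le e^{-n(\rho_1-\sqrt{1+s})^2/2}$. By (7),
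$$\ell_i(B)\le1+\frac{2R}{(\rho_1-\sqrt{1+s})^2}+o(1),\qquad\lambda\ge cn .$$
Apply Theorems 4 and 6. Then let $\tau\to0$ and $\rho_1\to\rho_R$, using (13) and the continuity of $\Lambda$.

*Lower bounds.* Let $\bar X$ be the sample mean. Testing with the coordinate functions gives $C_{LS}(m)\ge C_P(m)\ge1+s-|\bar X|^2/n$, and $\mathbb E|\bar X|^2/n=s/N\to0$.

Next fix $(a_0,b_0)$ with $b_0>0$ and $j(a_0,b_0)>R$. Put $x=X_1$ and $\nu=\mathcal N(a_0x/\sqrt s,\ b_0^2\,\mathrm{Id})$. Let $\zeta$ be a smooth cutoff with compact support in $\{j>R,\ b>0\}$, equal to one near $(a_0,b_0)$. Under $\nu$, the pair $(a,b)$ concentrates exponentially at $(a_0,b_0)$. So $u=\zeta(a,b)\sqrt{d\nu/d\gamma_x}$ satisfies
$$\int u^2d\gamma_x\to1,\qquad\tfrac2n\operatorname{Ent}_{\gamma_x}[u^2]\to S(a_0,b_0),\qquad\tfrac4n\,\mathcal E_{\gamma_x}(u)\to Q(a_0,b_0).$$
By (11), Lemma 10 applies. It gives $C_{LS}(m)\ge(2R+S(a_0,b_0))/Q(a_0,b_0)-o(1)$ whp. Such points are dense in $\{j\ge R\}$, because $j$ is strictly decreasing in $b$. ∎

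By Lemma 13(i), there is a unique $R_2>\mathsf C$ with $\Lambda(R_2)=1+s$. For $\mathsf C<R<R_2$, the mixture has asymptotically the spectral gap of $\mu$ but a strictly larger log-Sobolev constant. The excess comes from regions of mass at most $2/N$.

### 4.3. Mixture with centres on a sphere, at capacity

At and below capacity the private regions are no longer small, and the background is not close to $\mu$. It is still comparable to a rotation invariant measure, and this suffices.

Define $q_N$ by $N\sigma(q_N)=n^6$. By (9), $n\phi(q_N)=\log N+O(\log n)$. For a fixed $K>\sqrt{1+s}$, put
$$A_x=\{y:\ |y|\le K\sqrt n,\ \cos(x,y)\le q_N\},\qquad\alpha=\gamma_x(A_x),$$
$$\hat m=\frac1N\sum_i\gamma_{X_i}|_{A_{X_i}},\qquad\hat\mu=\int\gamma_x|_{A_x}\,\pi(dx).$$
For a test function $f$, let $f_i=\int f\,d\gamma_{X_i}$ and $V=\min_t\frac1N\sum_i(f_i-t)^2$. The Gaussian Poincaré inequality gives
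$$\operatorname{Var}_m[f]=\frac1N\sum_i\operatorname{Var}_{\gamma_{X_i}}[f]+V\le\mathcal E_m(f)+V. \tag{14}$$

**Lemma 15 (Sphere-packing bound).** Whp $\frac12\hat\mu\le\hat m\le2\hat\mu$ and $C_P(m)\le(3+16K^2)/\alpha$.

*Proof.* For $|y|\le K\sqrt n$, the function $\omega(x)=e^{x\cdot y}\mathbf 1\{\cos(x,y)\le q_N\}$ is bounded by $M=e^{r|y|q_N}$. The density of the cosine decreases on $[0,1]$, so the interval $[q_N-\frac1n,q_N]$ has probability at least $\sigma(q_N)/n$. Hence $\int\omega\,d\pi\ge e^{-K\sqrt s}Mn^5/N$. The first claim follows from (A.4).

Let $\tilde f(y)$ be the average of $f$ over the centred sphere through $y$. The measure $\hat\mu$ is rotation invariant, so the spherical Poincaré inequality and the first claim give $\int(f-\tilde f)^2d\hat m\le8K^2\mathcal E_m(f)$. The image of $\gamma_x|_{A_x}$ under $y\mapsto|y|$ has mass $\alpha$ and does not depend on $x$. Therefore
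$$\alpha V\le\frac1N\sum_i\int_{A_{X_i}}(f_i-\tilde f)^2d\gamma_{X_i}\le(2+16K^2)\,\mathcal E_m(f).$$
Conclude with (14). ∎

Let $\Gamma=\mathcal N(0,1)\otimes\mathcal N(0,\frac12)$ and $P_z=\{\xi\in\mathbb R^2:\ \sqrt s\,\xi_1-s\,\xi_2>(1+s)z\}$. Define
$$\lambda_*(z)=\inf\Big\{\mathcal E_\Gamma(u):\ u\in C_c^\infty(P_z),\ \int u^2d\Gamma=1\Big\},$$
which is positive by (A.2).

**Theorem 16 (Critical window).** Let $\log N=n\mathsf C+z\sqrt n+o(\sqrt n)$ with $z\in\mathbb R$. Then whp $C_P(m)=O(1)$, and in probability
$$\frac{C_{LS}(m)}{\log N}\to\frac1{2\lambda_*(z)} .$$

*Proof.* Use the coordinates $\xi=\sqrt n\,(a-\sqrt s,\ b-1)$, whose gradients are orthonormal. Under $\gamma_x$, their density converges locally uniformly to that of $\Gamma$.

The function $\phi(\cos(x,y))=\frac12\log(1+a^2/b^2)$ has the same value and gradient at $(\sqrt s,1)$ as $j$. By (10), the set $A_x$ therefore eventually contains the preimage of each compact subset of $\mathbb R^2\setminus\overline{P_z}$. So $\liminf\alpha>0$, and Lemma 15 bounds $C_P(m)$.

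On compact subsets of $P_z$, (10) and (11) give $\log k_x\ge\log N+c\sqrt n$. Lemma 10, applied to functions in $C_c^\infty(P_z)$, gives the lower bound for $C_{LS}(m)$.

For the upper bound, fix $\kappa>0$ and work on the event of Lemma 15.

*Step 1: one component.* There is $T<\infty$ such that, for all large $n$ and all $u$,
$$\frac{\lambda_*(z)}{1+\kappa}\int u^2d\gamma_x\le\mathcal E_{\gamma_x}(u)+T\int_{A_x}u^2d\gamma_x. \tag{15}$$
Otherwise there are, along a subsequence, functions $u_n$ with $\int u_n^2d\gamma_x=1$, energy at most $\lambda_*(z)/(1+\kappa)$, and $\int_{A_x}u_n^2d\gamma_x\to0$. Replace $u_n$ by its root mean square over the rotations fixing $x$. This preserves both integrals, does not increase the energy, and makes $u_n$ a function of $\xi$.

By (A.3), the measures $u_n^2\gamma_x$ are tight in the variable $\xi$. Rellich's theorem gives a limit $u$ with $\int u^2d\Gamma=1$ and $\mathcal E_\Gamma(u)<\lambda_*(z)$, which vanishes almost everywhere outside $P_z$. Such a function lies in the $H^1(\Gamma)$-closure of $C_c^\infty(P_z)$, a contradiction.

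*Step 2: functions with small support.* Suppose $m(u\ne0)\le\beta^2$ with $\beta<\frac12$. Let $\Sigma$ be the union of the centred spheres on which $\{u\ne0\}$ has relative measure greater than $\beta$. Then $\gamma_x(A_x\cap\Sigma)=\hat\mu(\Sigma)\le2\beta$.

On $\Sigma$, apply (A.3) to each component. Outside $\Sigma$, apply (A.2) on each sphere and compare $\hat m$ with $\hat\mu$. With the Gaussian and spherical log-Sobolev inequalities, this gives
$$\int u^2d\hat m\le\frac{(2+16K^2)\,\mathcal E_m(u)+\int u^2dm}{\log(1/(2\beta))}.$$
Average (15) over $x=X_1,\dots,X_N$ and insert this bound. For a small $\beta$, independent of $n$, it follows that
$$\int u^2dm\le\frac{1+2\kappa}{\lambda_*(z)}\,\mathcal E_m(u). \tag{16}$$

*Step 3: general functions.* Let $\mathcal E_m(f)=1$. By Rothaus' lemma, assuming $\int f\,dm=0$ costs only an additive $O(1)$ in the entropy. Then $\bar w:=\int f^2dm=O(1)$. So (16) applies to $u=(|f|-M)_+$ for a constant $M$ independent of $n$ and $f$.

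The numbers $w_i=\int f^2d\gamma_{X_i}$ satisfy $w_i\le(1+\kappa)\int u^2d\gamma_{X_i}+(1+\kappa^{-1})M^2$. Also $\log_+(w_i/\bar w)\le\min\{\log N,\ w_i/\bar w\}$. Hence
$$\operatorname{Ent}_m[f^2]=\frac1N\sum_i\Big(\operatorname{Ent}_{\gamma_{X_i}}[f^2]+w_i\log\frac{w_i}{\bar w}\Big)\le O(1)+(1+\kappa)\log N\int u^2dm .$$
Insert (16) with $\mathcal E_m(u)\le1$, and let $\kappa\to0$. ∎

### 4.4. Mixture with centres on a sphere, below capacity

Let $q_R=\sqrt{1-e^{-2R}}$, so that $\phi(q_R)=R$. Let $q_*\in(0,1)$ solve $4q_*=s(1-q_*^2)$, and put
$$R_*=-\tfrac12\log(1-q_*)=\tfrac12\log\Big(\tfrac12+\tfrac s4+\tfrac12\sqrt{1+s^2/4}\Big)<\mathsf C .$$
Define
$$E(R)=\begin{cases}\displaystyle\min_{0\le q\le q_R}\big\{\tfrac s4(1-q)+\phi(q)-R\big\},&0<R<R_*,\\[2mm] \tfrac12\min\big\{S(a,b):\ a\le q_R\sqrt{a^2+b^2}\big\},&R_*\le R<\mathsf C.\end{cases}$$
This is Shannon's lower bound on the reliability function of the Gaussian channel [13]. The first line comprises its expurgated and straight-line parts. The second line is the sphere-packing exponent.

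**Theorem 17 (Below capacity).** If $0<R<\mathsf C$, then $\frac1n\log C_P(m)$ and $\frac1n\log C_{LS}(m)$ both converge to $E(R)$ in probability.

*Proof.* The entropy decomposition in Step 3 above and Rothaus' lemma give $C_{LS}(m)\le1+(1+\frac12\log N)\,C_P(m)$. It therefore suffices to treat $C_P(m)$.

*Lower bound.* Identify measures with their densities. The function $L=\log\big(\gamma_{X_1}/\sum_{i\ne1}\gamma_{X_i}\big)$ is $2r$-Lipschitz. Put $\eta=\gamma_{X_1}(L\le1)$ and $u=\min\{1,L_+\}$. On $\{u>0\}$ one has $m\le2\gamma_{X_1}/N$. Hence $\mathcal E_m(u)\le8r^2\eta/N$, and Lemma 8 gives $\operatorname{Var}_m[u]\ge(1-\eta)/(2N)$. It remains to show that whp $\eta\le e^{-nE(R)+o(n)}$.

For $R<R_*$, use
$$\eta\le\sqrt e\sum_{i\ne1}\int\sqrt{\gamma_{X_1}\gamma_{X_i}}\,dy=\sqrt e\sum_{i\ne1}e^{-sn(1-\cos(X_1,X_i))/4}.$$
For any small fixed $\tau>0$, (9) shows that whp none of these cosines exceeds $q_R+\tau$. The sum restricted to cosines at most $q_R+\tau$ has expectation at most
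$$\exp\Big(-n\min_{0\le q\le q_R+\tau}\{\tfrac s4(1-q)+\phi(q)-R\}+o(n)\Big).$$
Apply Markov's inequality and let $\tau\to0$.

For $R\ge R_*$, let $w_i=\gamma_{X_i}/(Nm)$ be the posterior weights. On $\{L\le1\}$ one has $w_1\le\frac34$. By exchangeability,
$$\mathbb E\eta\le4\,\mathbb E\int\Big(1-\sum_iw_i^2\Big)dm\le8\,\mathbb E\int(1-\max_iw_i)\,dm .$$
Theorem A3 and Markov's inequality give the required bound.

*Upper bound for $R\ge R_*$.* Here $q_N\to q_R$. For large fixed $K$, the large deviation principle for $(a,b)$ gives $\alpha\ge e^{-nE(R)-o(n)}$. Apply Lemma 15.

*Upper bound for $R<R_*$.* In this range the components communicate through the midpoints of close pairs. The argument uses an overlap graph, in the spirit of [11].

The condition $R<R_*$ means $q_R^2<q_*$. Fix $q$ with $q_R^2<q<\min\{q_R,q_*\}$, and write $i\sim l$ if $i\ne l$ and $\cos(X_i,X_l)\ge q$. By (9) and (A.4), whp all degrees are at least $N\sigma(q)/2=e^{n(R-\phi(q))+o(n)}$. Theorem A2 then gives, whp and for all $f$,
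$$\sum_{i\sim l}(f_i-f_l)^2\ge cN^2\sigma(q)\,V. \tag{17}$$

For $i\sim l$, let $\nu_{il}$ be the restriction of $\min\{\gamma_{X_i},\gamma_{X_l}\}$ to the set where both $\cos(X_i,y)$ and $\cos(X_l,y)$ are at least $q_R$. With $\Delta=X_i-X_l$,
$$\min\{\gamma_{X_i},\gamma_{X_l}\}(y)=e^{-|\Delta|^2/8-|\Delta\cdot y|/2}\,\gamma_{(X_i+X_l)/2}(y).$$
Under the Gaussian on the right, both cosines concentrate exponentially at $v/\sqrt{s(1+v)}$, where $v=s(1+\cos(X_i,X_l))/2$. This value increases with $v$. At $v=s(1+q)/2$ its square is at least $q$, because $s(1-q^2)\ge4q$. So the value is at least $\sqrt q>q_R$.

The event $|\Delta\cdot y|\le1$ has probability at least $c/\sqrt n$ under the same Gaussian. It follows that
$$\nu_{il}(\mathbb R^n)\ge c\,n^{-1/2}e^{-sn(1-q)/4}.$$

By (A.4), whp every cap $\{\cos(\cdot,y)\ge q_R\}$ contains at most $e^{o(n)}$ centres. Hence $\sum_{l:\,l\sim i}\nu_{il}\le e^{o(n)}\gamma_{X_i}$ for every $i$, and
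$$\sum_{i\sim l}\nu_{il}(\mathbb R^n)(f_i-f_l)^2\le2\sum_{i\sim l}\int\big((f-f_i)^2+(f-f_l)^2\big)d\nu_{il}\le e^{o(n)}N\mathcal E_m(f).$$
Together with (17) and (14), this shows
$$C_P(m)\le1+\exp\big(n[\tfrac s4(1-q)+\phi(q)-R]+o(n)\big).$$
Finally let $q$ increase to $\min\{q_R,q_*\}$, which is the minimizer in the definition of $E(R)$. ∎

Two questions are left open. Theorem 16 does not identify a limit of the Poincaré constant in the critical window. For laws without symmetry, there may be a gap between the two conditions of Theorem 11.

## Appendix A. Entropy inequalities and facts on random samples

The following classical facts can be found in [1].

- One has $C_P\le C_{LS}$. The constant $C_{LS}$ tensorizes and is subadditive under convolution.
- One has $C_{LS}(\gamma_x)=1$. The uniform measure on a sphere of radius $t$ in $\mathbb R^n$ has $C_{LS}\le t^2/(n-1)$.
- Gaussian concentration: an $L$-Lipschitz function $u$ with $\gamma_x$-mean zero satisfies $\int e^{tu}d\gamma_x\le e^{t^2L^2/2}$, and hence $\gamma_x(u\ge t)\le e^{-t^2/(2L^2)}$ for $t\ge0$.
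- Rothaus' lemma: $\operatorname{Ent}_\nu[f^2]\le\operatorname{Ent}_\nu[(f-\int f\,d\nu)^2]+2\operatorname{Var}_\nu[f]$.
- Stam's inequality [16]: a probability density $\nu$ on $\mathbb R^n$ with Fisher information $J$ satisfies $-\int\nu\log\nu\,dy\ge\frac n2\log(2\pi en/J)$.

For a probability measure $\nu$, the variational formula for the entropy reads
$$\int u^2U\,d\nu\le\operatorname{Ent}_\nu[u^2]+\int u^2d\nu\ \log\int e^Ud\nu. \tag{A.1}$$
Choosing $U$ constant on $D$ and on its complement gives
$$\log\frac1{\nu(D)}\int u^2d\nu\le\operatorname{Ent}_\nu[u^2]\qquad\text{if $u$ vanishes outside }D, \tag{A.2}$$
$$\log\frac1{\nu(D)}\int_Du^2d\nu\le\operatorname{Ent}_\nu[u^2]+\log2\int u^2d\nu\qquad\text{for every }u. \tag{A.3}$$

**Theorem A1 (Vapnik–Chervonenkis; [5, Theorem 5.1]).** Let $\pi_N$ be the empirical measure of $N$ independent samples from $\pi$. Let a class of sets cut out at most $\mathcal S$ subsets from any $2N$ points, and put $\varepsilon_N^2=4\log(4\mathcal S/\delta)/N$. With probability at least $1-2\delta$, all sets $A$ of the class satisfy
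$$\pi(A)-\pi_N(A)\le\varepsilon_N\sqrt{\pi(A)},\qquad\pi_N(A)-\pi(A)\le\varepsilon_N\sqrt{\pi_N(A)}.$$

An annulus is a set $\{x:|x-y|\in T\}$, where $T$ is an interval. Since balls have VC dimension $n+1$, annuli have $\mathcal S\le(2N+1)^{2n+2}$. Take $\delta=1/n$ and $\log N=O(n)$, so that $\varepsilon_N^2=O(n^2/N)$. Then whp $|\pi_N(A)-\pi(A)|\le\pi(A)/n+n^4/N$ for all annuli. Integration over levels gives
$$\Big|\int\omega\,d\pi_N-\int\omega\,d\pi\Big|\le\frac1n\int\omega\,d\pi+\frac{n^4}N\sup\omega, \tag{A.4}$$
simultaneously for all $\omega\ge0$ on $\operatorname{supp}\pi$ whose superlevel sets are traces of annuli. On a centred sphere, these traces include all sets $\{\cos(\cdot,y)\in T\}$.

**Theorem A2 ([10, Theorem 1.7], special case).** Let $X_1,\dots,X_N$ be independent and uniform on a centred sphere in $\mathbb R^n$, with $\frac1n\log N\to R$. Fix $0<q<q_R$, and join two points if their cosine is at least $q$. Then whp the second eigenvalue of the random walk on this graph is at most $q+o(1)$.

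**Theorem A3 (Shannon [13]).** Let $X_1,\dots,X_N$ be independent and uniform on the sphere of radius $\sqrt{sn}$, with $\frac1n\log N\to R\in[R_*,\mathsf C)$. Then the mean error probability of maximum likelihood decoding satisfies
$$\mathbb E\Big[1-\frac1N\int\max_i\gamma_{X_i}(y)\,dy\Big]\le e^{-nE(R)+o(n)}.$$
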